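# Kernel independent bases for Matérn covariances: Sharp smoothness thresholds in dimension $d\ge2$ and a Whitney space without a basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel methods for spatial prediction build one basis from the observation locations, rescale the transformed covariance matrix by a diagonal, and reuse the basis while the covariance parameters change. In this paper it is determined when any basis can keep Matérn covariance matrices well conditioned in this way. The dimension $d\ge2$ and the range are fixed, and the smoothness varies in an interval $[\nu_-,\nu_+]$ with $0<\nu_-<\nu_+$. Over all sets of $N$ locations in a cube, the best attainable condition number is bounded independently of $N$ if and only if $\nu_+<(3-d)/2$. Its worst case lies between two powers of $N$ if $(3-d)/2<\nu_+<1$, and is infinite for every large $N$ if $\nu_+\ge1$. For independent uniform locations it lies, with probability tending to one, between two powers of $\log N$ in the middle regime and between two powers of $N$ if $\nu_+>1$.

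The obstruction survives an arbitrary loss of derivatives. This leads to a compact set $K\subset\mathbb R$ for which the Whitney space $C^\infty(K)$, the intersection of the Matérn native spaces on $K$, *has no Schauder basis*. The same is shown for the closure of a planar Jordan domain with one cusp. For a suitable Lipschitz arc even the bounded approximation property fails.

## 1. Introduction

Spatial datasets are now routinely too large for dense linear algebra. Both the Best Linear Unbiased Predictor (BLUP) and the likelihood require linear solves with the covariance matrix $\mathbf C$. For the Matérn model this matrix becomes ill-conditioned as the locations fill a region. Moreover, during estimation the covariance parameters change at every step of the optimizer.

One family of remedies adapts to the kernel. Examples are the sparse factorizations in [22] and the preconditioner in [13]. For one fixed Sobolev norm, with integrability exponent larger than $d$, arbitrary locations are treated in [12].

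A second family uses only the locations. Castrillón-Candás [5], extending [6], constructs a matrix $\mathbf W$ with orthonormal rows from a kD-tree and polynomial moments, and preconditions $\mathbf W\mathbf C\mathbf W^T$ with its diagonal. Related bases appear in [2, 16, 23]. It is proved in [5] that the transform does not increase the condition number, and large reductions are observed numerically.

On regular meshes wavelet theory gives much more. One sufficiently smooth basis yields bounded condition numbers after diagonal scaling for a whole range of Sobolev orders [8]; see [17] for Matérn kernels. It is natural to ask whether a better choice of $\mathbf W$ can achieve this on scattered locations.

In this paper the question is answered for all bases at once, whether or not they are orthogonal, sparse or cheap to compute. For fixed $d\ge2$, fixed range, smoothness in $[\nu_-,\nu_+]$ and $N$ locations in a cube, the best attainable condition number behaves as follows for large $N$.

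| Locations | $\nu_+<\frac{3-d}2$ | $\frac{3-d}2<\nu_+<1$ | $\nu_+>1$ |
|---|---|---|---|
| quasi-uniform | bounded | bounded | bounded |
| independent uniform (in probability) | bounded | $(\log N)^{\Theta(1)}$ | $N^{\Theta(1)}$ |
| worst case | bounded | $N^{\Theta(1)}$ | $\infty$ |

The first row is what wavelet theory suggests and is included for comparison. The last row shows that *for $d\ge3$ there is no interval of smoothness, however short, on which kernel independent bases work uniformly over all sets of locations.*

It is known that Sobolev spaces on irregular sets need not form an interpolation scale [7]. This does not exclude a common basis, since the diagonal weights may depend on the smoothness in any way. In fact two positive definite matrices can always be diagonalized together by a congruence, so an obstruction must involve at least three.

When the smoothness is unbounded the question meets a classical problem. Grothendieck asked whether every nuclear Fréchet space has a basis, and Zobin and Mityagin [28] constructed one that does not. Later examples include specially weighted spaces of smooth functions [25] and the non-metrizable space of real analytic functions [9]. For the spaces of Whitney functions on compact sets the results have been positive. Chebyshev polynomials form a basis on an interval [20], and bases are known on many Cantor type sets [14, 15]. To my knowledge it has remained open whether every such space has a basis.

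It is shown here that this fails for a sequence of intervals together with its limit point, and for a Jordan domain with one cusp. An arc is also given whose Whitney space fails the bounded approximation property. The device of testing a basis against three norms on a two dimensional space is due to [28]; see also [3, 25]. What is new is that the geometry of the locations alone produces such triples of norms.

Section 2 formulates the problem. Section 3 develops the lower bounds and Section 4 constructs the bases that give the upper bounds. The thresholds are stated in Section 5, and unbounded smoothness is treated in Section 6. Background on Sobolev norms is collected in Appendix A and all proofs are given in Appendix B. A reader interested only in the basis problem needs Lemma 1 and Section 6.

## 2. Problem setup

Let $\mathbb S\subset\Gamma^d:=[-1,1]^d$ consist of $N$ distinct locations. The observations follow the model
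$$\mathbf Z=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\mathbf C_\nu).$$
The columns of $\mathbf X$ are the monomials of total degree at most $w$. The matrix $\mathbf C_\nu$ is formed from the Matérn covariance with smoothness $\nu$, range $\rho$ and unit variance. Its spectral density is proportional to $(2\nu/\rho^2+|\xi|^2)^{-\nu-d/2}$.

Fix $d$, $w$, $\rho$ and $I=[\nu_-,\nu_+]$ with $0<\nu_-<\nu_+$. In Sections 3–5 the positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on these quantities.

A vector $\mu\in\mathbb R^N$ is identified with a measure on $\mathbb S$, and $\mu(f):=\mu^Tf$. It is a *contrast* if $\mathbf X^T\mu=\mathbf 0$. For data $f$ and measures $\mu$ put
$$\|f\|_\nu:=(f^T\mathbf C_\nu^{-1}f)^{1/2},\qquad \|\mu\|^*_\nu:=(\mu^T\mathbf C_\nu\mu)^{1/2}.$$

**Definition 1.** A matrix $\mathbf W$ with $N$ columns is *admissible* if its rows are linearly independent and their span contains every contrast. The best kernel independent condition number is
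$$\kappa_*(\mathbb S):=\inf_{\mathbf W}\ \sup_{\nu\in I}\ \inf_{\mathbf D}\ \kappa(\mathbf D\mathbf W\mathbf C_\nu\mathbf W^T\mathbf D),$$
where $\mathbf W$ is admissible, $\mathbf D$ is positive diagonal and $\kappa$ is the spectral condition number.

**Remark 1.** Every invertible matrix is admissible, and so is the matrix $\mathbf W$ of [5] for any tree. The lower bounds below apply to all of them. The upper bounds are obtained with invertible matrices. Scaling to unit diagonal, instead of using the best $\mathbf D$, at most squares the condition number.

## 3. Three term approach

### 3.1. An inequality satisfied by every basis

**Lemma 1.** *If the scalars $a_i,b_i$ satisfy $a_1+a_2+a_3=0$ and $b_1+b_2+b_3=0$, then*
$$|a_1b_2|\le\tfrac32\big(|a_1b_1|+|a_2b_2|+|a_3b_3|\big).$$

The lemma is applied to each coordinate in a basis. Each of the three sums on the right can then be estimated with a different kernel.

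**Proposition 2.** *Let $f_1+f_2+f_3=0$ be data on $\mathbb S$, let $\mu_1+\mu_2+\mu_3=0$ be contrasts, and let $\nu_1,\nu_2,\nu_3\in I$. Then*
$$|\mu_2(f_1)|\le\tfrac32\,\kappa_*(\mathbb S)^{1/2}\sum_{i=1}^3\|f_i\|_{\nu_i}\|\mu_i\|^*_{\nu_i}.$$

### 3.2. Thin clusters

Let $d\ge2$ and write $y:=x_d$. The locations will be arranged so that there are three sources of information about the derivative $\partial_y$: two families of thin clusters, and the prior. Each source is by far the least accurate one at some smoothness.

Fix an integer $m>\max\{w,\nu_++d/2,2\}$. Choose a set in $(-\frac14,\frac14)^d$ on which interpolation by polynomials of degree less than $m$ is uniquely solvable, and whose points have distinct first coordinates. A *pattern* is any set obtained by moving each point within a small fixed cube around it. The cubes are chosen so small that patterns stay in $(-\frac14,\frac14)^d$, their first coordinates stay $c$-separated, and their Lagrange polynomials have bounded coefficients.

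For $0<\delta\le h$, an *$(h,\delta)$-cluster at $z$* is a set $z+\operatorname{diag}(h,\dots,h,\delta)A$, where $A$ is a pattern. It carries a measure $\ell_z$ of total variation $\lesssim1/\delta$ such that
$$\ell_z(P)=\partial_yP(z)\qquad(\deg P<m).$$

Take $k\in\{0,d-1\}$, $0<h_1\le h_2\le1$ and $0<\delta_i\le h_i$. With $\mathbb G(n):=\{0,\dots,n-1\}^k\times\{0\}^{d-k}$, define the centers
$$Z_1:=4h_2\,\mathbb G(\lceil1/h_2\rceil)+h_1\mathbb G(\lfloor h_2/h_1\rfloor),\qquad Z_2:=4h_2\,\mathbb G(\lceil1/h_2\rceil)+2h_2\mathbf e_1 .$$

**Definition 2.** A *configuration* $T$ consists of an $(h_i,\delta_i)$-cluster at each $z\in Z_i$, $i=1,2$, and one pattern translated by $9\mathbf e_1$. The patterns need not be equal. The set $\mathbb S$ *contains an isolated copy* of $T$ if, for some $z_0$ and $0<H\le1$,
$$\mathbb S\cap\big(z_0+H[-11,11]^d\big)=z_0+HT .$$

A configuration lies in $[-10,10]^d$ and has $\asymp h_1^{-k}$ points. Let $\Pi$ be polynomial interpolation on the pattern at $9\mathbf e_1$, and put
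$$\ell_i:=\frac1{|Z_i|}\sum_{z\in Z_i}\ell_z,\qquad \tilde\ell_i:=\ell_i-\ell_i\circ\Pi,$$
$$\mu_1:=\tilde\ell_2,\qquad\mu_2:=-\tilde\ell_1,\qquad\mu_3:=\tilde\ell_1-\tilde\ell_2 .$$
These three measures annihilate polynomials of degree less than $m$.

For $i=1,2$ let $f_i$ equal $y$ on the clusters centered in $Z_i$ and zero on the rest of $T$. Let $f_3:=-f_1-f_2$. Then $\mu_2(f_1)=-1$.

**Lemma 3.** *Let $\nu\in I$, $\lambda:=\nu+k/2$ and $u_i:=h_i^\lambda/\delta_i$. On the set $T$, for $i=1,2$,*
$$\|f_i\|_\nu\lesssim u_i^{-1},\qquad\|f_3\|_\nu\lesssim1,\qquad\|\tilde\ell_i\|_\nu^*\lesssim u_i+\sum_{r\ge h_i}r^{\lambda-1},$$
$$\|\tilde\ell_1-\tilde\ell_2\|_\nu^*\lesssim u_1+u_2+\sum_{h_1\le r<h_2}r^{\lambda-1}+h_2\sum_{r\ge h_2}r^{\lambda-2},$$
*where $r$ runs over $1,\frac12,\frac14,\dots$. If $\lambda=1$, then $\|f_3\|_\nu\to0$ as $h_2\to0$, uniformly in the other parameters.*

**Proposition 4.** *Let $d\ge2$ and $k\in\{0,d-1\}$.*

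*i) Suppose $\nu_++k/2>1$. There are $\epsilon>0$ and $\beta>1$ such that $\kappa_*(\mathbb S)\gtrsim t^{-2\epsilon}$ whenever $0<t<1$ and $\mathbb S$ contains an isolated copy of a configuration with*
$$(h_1,h_2,\delta_1,\delta_2)=(t^2,\ t,\ t^{2\beta},\ t^{\beta+\epsilon}).$$

*ii) Suppose $\nu_++k/2=1$. For every $L$ there is a configuration such that $\kappa_*(\mathbb S)\ge L$ whenever $\mathbb S$ contains an isolated copy of it.*

## 4. Construction of kernel independent bases

All upper bounds use the same basis. Choose an invertible $\mathbf W$ such that $\mathbf W\mathbf C_{\nu_-}\mathbf W^T$ and $\mathbf W\mathbf C_{\nu_+}\mathbf W^T$ are both diagonal. Its quality for intermediate $\nu$ is controlled by an extension property, in the spirit of the interpolation of quotient couples [18].

For a function $F$ on $\mathbb R^d$, $s:=\nu+d/2$ and $0<r\le1$, put
$$\|F\|_{\nu,r}^2:=\int(r^{-2}+|\xi|^2)^s|\hat F(\xi)|^2\,d\xi,\qquad\|F\|_\nu:=\|F\|_{\nu,1}.$$
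Let $\mathcal Q_r$ be the grid of half-open cubes of side $r$. Maxima over empty sets are zero.

**Proposition 5.** *Let $\nu=\nu_+$ and $M\ge1$. Suppose that for every $0<r\le1$ and every real $U\in H^s(\mathbb R^d)$ there is a function $R$ with $R=U$ on $\mathbb S$ and*
$$\|R\|^2_{\nu,r}\le M\,B_r^2,\qquad B_r^2:=\|U\|_\nu^2+r^{-2\nu}\sum_{Q\in\mathcal Q_r}\max_{\mathbb S\cap Q}|U|^2. \tag{1}$$
*Then $\kappa_*(\mathbb S)\lesssim M$.*

Let $h_{\mathbb S}:=\max_{x\in\Gamma^d}\operatorname{dist}(x,\mathbb S)$, and let $q_{\mathbb S}$ be the least distance between two locations.

**Proposition 6.** *The following bounds hold for every $d\ge1$.*

*i) If $\nu_++d/2<3/2$, then $\kappa_*(\mathbb S)\lesssim1$.*

*ii) For every $I$, $\kappa_*(\mathbb S)\lesssim(1+h_{\mathbb S}/q_{\mathbb S})^{2\nu_++d}$.*

*iii) If $\nu_+<1$ and no ball of radius $h_{\mathbb S}$ contains more than $n$ locations, then $\kappa_*(\mathbb S)\lesssim n^3$.*

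## 5. Condition numbers

Let $\kappa_N$ be the supremum of $\kappa_*(\mathbb S)$ over all sets of $N$ locations in $\Gamma^d$.

**Theorem 7.** *Let $d\ge2$.*

*i) $\sup_N\kappa_N<\infty$ if and only if $\nu_+<(3-d)/2$, that is, $d=2$ and $\nu_+<1/2$.*

*ii) If $(3-d)/2<\nu_+<1$, then $N^c\lesssim\kappa_N\lesssim N^3$.*

*iii) If $\nu_+\ge1$, then $\kappa_N=\infty$ for every $N\ge3\binom{m-1+d}{d}$.*

Independent sampling produces thin clusters by chance, so the obstruction also affects random locations.

**Theorem 8.** *Let $d\ge2$ and let the locations be independent and uniform in $\Gamma^d$. The following hold with probability tending to one as $N\to\infty$.*

*i) If $(3-d)/2<\nu_+<1$, then $(\log N)^c\le\kappa_*(\mathbb S)\le C(\log N)^3$.*

*ii) If $\nu_+>1$, then $N^c\le\kappa_*(\mathbb S)\le N^C$.*

**Remark 2.** Both thresholds have a statistical meaning. For $\nu>1$ the field has a mean square derivative at a point. For $\nu>(3-d)/2$ it has a normal derivative after averaging over a piece of hyperplane. These are the cases $k=0$ and $k=d-1$ of Section 3.2.

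## 6. Unbounded smoothness

The requirement on the basis is now weakened considerably. The locations form a compact set $K\subset\mathbb R^d$, and it is only asked that expansions of smooth data converge with all derivatives.

Let $C^\infty(K)$ be the space of restrictions to $K$ of smooth functions on $\mathbb R^d$, with the norms
$$|f|_j:=\inf\{\|F\|_{C^j(\mathbb R^d)}:\ F\in C_c^\infty(\mathbb R^d),\ F|_K=f\},\qquad j\ge0.$$
The dual norms are denoted by $|\cdot|_j^*$. As a quotient of $C^\infty(\mathbb R^d)$, this is a nuclear Fréchet space. A sequence $(e_n)$ is a *Schauder basis* if every $f$ has a unique convergent expansion $\sum_ne_n^*(f)e_n$.

If every smooth function that vanishes on $K$ does so with all its derivatives, then $C^\infty(K)$ is the Whitney space $\mathcal E(K)$ [27]. This is the case for all the sets below.

**Remark 3.** Suppose that $K$ is the closure of its interior. Then $f$ determines the derivatives on $K$ of each of its $C^j$ extensions. By Whitney's extension theorem and the open mapping theorem, $C^\infty(K)$ is the intersection of the Matérn native spaces $H^{\nu+d/2}(\mathbb R^d)|_K$, with the topology given by their norms. Hence a common Schauder basis of the native spaces, for any unbounded set of $\nu$, would be a basis of $C^\infty(K)$.

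The Dynin–Mityagin theorem ([11], [19, Theorem 28.12]) states that every Schauder basis of a nuclear Fréchet space is absolute. Here this means that for each $j$ there are an integer $\sigma(j)\ge j$ and a constant $C_j$ with
$$\sum_n|e_n^*(f)|\,|e_n|_j\le C_j|f|_{\sigma(j)}. \tag{2}$$
Thus a basis diagonalizes all the norms up to an unknown loss of derivatives. The three term inequality persists.

**Proposition 9.** *Suppose that $C^\infty(K)$ has a Schauder basis. For all functions $f_1+f_2+f_3=0$, all continuous functionals $\mu_1+\mu_2+\mu_3=0$ and all $j_1,j_2,j_3$ with $|\mu_i|_{j_i}^*<\infty$,*
$$|\mu_2(f_1)|\le\tfrac32\sum_{i=1}^3C_{j_i}|f_i|_{\sigma(j_i)}|\mu_i|^*_{j_i}.$$

A single set can violate this inequality for every loss function $\sigma$. For $n\ge3$ put
$$x_n:=2^{-n},\qquad h_n:=2^{-n^2},\qquad\eta_n:=2^{-n^3},\qquad\epsilon_n:=2^{-n^4}.$$

**Theorem 10.** *The space $C^\infty(K)=\mathcal E(K)$ has no Schauder basis for each of the following sets.*

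*i) The subset of the real line*
$$K=\{0\}\cup\bigcup_{n\ge3}\Big([x_n,\,x_n+\epsilon_n]\cup[x_n+h_n,\,x_n+h_n+\eta_n]\Big),$$
*and its product with $[0,1]^{d-1}$ for any $d\ge2$.*

*ii) The planar set $K=\{(0,0)\}\cup\{(x,y):0<x\le1,\ |y-g(x)|\le\sqrt{1-x}\,e^{-1/x}\}$, where*
$$g(x):=\sum_{n\ge3}h_n^{b_n}\,\gamma\Big(\frac{x-x_n}{h_n}\Big).$$
*Here $\gamma\in C_c^\infty(-2,2)$ equals $e^u-1$ on $[-1,1]$, and the integers $b_n\ge2$ take each value $2,3,\dots$ infinitely often.*

The set in ii) is the closure of a Jordan domain whose boundary is smooth except at the origin.

On thinner sets even redundant systems fail. A separable Fréchet space has the *bounded approximation property* if there are continuous linear maps $T_n$ of finite rank with $T_nf\to f$ for every $f$. Truncated frame expansions and linear predictors based on finitely many observations are examples of finite rank maps.

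**Theorem 11.** *Let $g:[0,1]\to\mathbb R$ be Lipschitz. Suppose that $g$ is $C^\infty$ on no interval, but that for every $r$ it is $C^r$ on some interval. If $K$ is the graph of $g$, then $C^\infty(K)=\mathcal E(K)$, and this space fails the bounded approximation property.*

**Remark 4.** Such functions exist. On $[2^{-r},2^{1-r}]$, $r\ge1$, take an $r$-fold primitive of a continuous nowhere differentiable function. Subtract an affine function so that it vanishes at both ends, and scale it to have Lipschitz constant at most one. The functional analytic step in the proof of Theorem 11 is the one used by Dubinsky [10] and Vogt [26] for their examples.

## 7. Conclusions

In this paper the reach of kernel independent bases with diagonal scaling is described for the Matérn family.

i) For $d\ge2$ they give bounded condition numbers on all sets of locations only when $d=2$ and $\nu_+<1/2$.

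ii) On quasi-uniform locations in a cube they exist for every compact interval of smoothness. On independent uniform locations, with $d\ge2$, the loss changes from logarithmic to polynomial as $\nu_+$ passes one.

iii) If the smoothness is unbounded, a basis may fail to exist in every dimension $d\ge1$, whatever loss of derivatives is accepted.

Several points are not settled. The exponents in the upper and lower bounds do not match, and the constants depend on $d$. The growth rate at $d=2$, $\nu_+=1/2$, the rate for random locations at $\nu_+=1$, and the threshold for $d=1$ are not determined. The bases of Section 4 are dense in general. Finally, the lower bounds are asymptotic and concern diagonal scaling only, so they do not conflict with the gains measured in [5].

## Appendix A. Sobolev norms

Write $\langle\xi\rangle^2=1+|\xi|^2$ and $s=\nu+d/2$. The Matérn spectral density is comparable to $\langle\xi\rangle^{-2s}$, uniformly for $\nu\in I$. Replacing it by this function changes all norms and condition numbers by bounded factors, and this replacement is made from now on.

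If $\mathbf C$ is the covariance matrix of a spectral density $1/\omega$, then, with a suitable normalization of the Fourier transform,
$$f^T\mathbf C^{-1}f=\min\Big\{\int\omega|\hat F|^2:\ F|_{\mathbb S}=f\Big\}.$$
Thus $\|f\|_\nu$ is the least norm of an extension of $f$, and $\|\mu\|_\nu^*=\sup\{|\mu(F)|:\|F\|_\nu\le1\}$.

The following standard facts are used, for $0<r\le1$.

**(A1) Scaling.** One has $\|F\|_{\nu,r}=r^{-\nu}\|F(r\,\cdot)\|_\nu$ and $\|F\|_{\nu,r}^2\asymp\|F\|_\nu^2+r^{-2s}\|F\|_{L^2}^2$. The norm increases as $r$ decreases.

**(A2) Localization.** Let $(\theta_Q)_{Q\in\mathcal Q_r}$ be the dilate of a fixed smooth partition of unity by translates, with $0\le\theta_Q\le1$. Then $\sum_Q\|\theta_QF\|^2_{\nu,r}\lesssim\|F\|^2_{\nu,r}$. If $F_Q$ is supported within distance $Cr$ of $Q$ and $r'\le r$, then $\|\sum_QF_Q\|^2_{\nu,r'}\lesssim\sum_Q\|F_Q\|^2_{\nu,r'}$. For $r'=r=1$ this is the localization principle [24, §2.4.7], and the general case follows from (A1).

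**(A3) Local suprema.** By (A1), (A2) and the Sobolev embedding,
$$\sum_{Q\in\mathcal Q_r}\sup_Q|F|^2\lesssim r^{2\nu}\|F\|_{\nu,r}^2.$$

**(A4) Bumps.** If $F$ is supported in $n$ balls of radius $r$ and $|\partial^\alpha F|\le ar^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$, then $\|F\|_{\nu,r}\lesssim\sqrt n\,a\,r^{-\nu}$.

**(A5) Truncation** [4, 21]. If $0<s<3/2$ and $F$ is real, then $\big\||F|\big\|_{H^s}\lesssim\|F\|_{H^s}$.

**(A6) Sampling** [1]. For $s>d/2$ there is $t_0>0$ such that, if a finite set $Y\subset\Gamma^d$ has fill distance at most $t\le t_0$, then
$$\|U\|_{L^2(\Gamma^d)}^2\lesssim t^{2s}\|U\|_\nu^2+t^d\sum_{x\in Y}|U(x)|^2 .$$

**(A7) Extension.** There is a linear extension operator from $\Gamma^d$ to $\mathbb R^d$ that is bounded in both $L^2$ and $H^s$.

## Appendix B. Proofs

**Proof of Lemma 1**

Put $u=a_1b_2$ and $v=a_2b_1$. Then
$$u+v=a_3b_3-a_1b_1-a_2b_2,\qquad uv=(a_1b_1)(a_2b_2).$$
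Moreover $|u|\le|u+v|+\min\{|u|,|v|\}\le|u+v|+|uv|^{1/2}$. The result follows from $|uv|^{1/2}\le\frac12(|a_1b_1|+|a_2b_2|)$. ∎

**Proof of Proposition 2**

Let $L>\kappa_*(\mathbb S)$. There is an admissible $\mathbf W$ such that for each $\nu\in I$ some positive diagonal $\mathbf D$ satisfies $\mathbf I\preceq\mathbf D\mathbf W\mathbf C_\nu\mathbf W^T\mathbf D\preceq L\mathbf I$.

For data $f$ put $a=\mathbf Wf$, and write a contrast uniquely as $\mu=\mathbf W^Tb$. Then $\mu(f)=\sum_na[n]b[n]$, and
$$\sum_n|a[n]b[n]|\le|\mathbf Da|\,|\mathbf D^{-1}b|\le L^{1/2}\|f\|_\nu\|\mu\|_\nu^* .$$
The left side does not depend on $\nu$. Apply Lemma 1 to the $n$-th coordinates of the $f_i$ and $\mu_i$, sum over $n$, and use $\nu=\nu_i$ in the $i$-th sum. ∎

**Proof of Lemma 3**

*The data.* A point of a cluster centered in $Z_i$ has $|y|\le\delta_i$ and lies at distance $\gtrsim h_i$ from every other point of $T$. Place a bump of radius $ch_i$ at each such point. Since $|Z_i|\asymp h_i^{-k}$, (A4) gives $\|f_i\|_\nu\lesssim\delta_ih_i^{-\lambda}$.

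Let $\chi$ be smooth, equal to one on $[-1,7]^d$ and supported in $[-2,8]^d$. Then $-y\chi$ extends $f_3$, so $\|f_3\|_\nu\lesssim1$.

Now let $\lambda=1$. Put $x''=(x_{k+1},\dots,x_d)$ and $G_r=y\,\chi(x)\,\psi(x''/r)$, where $\psi\in C_c^\infty$ equals one near the origin. By (A4), $\|G_r\|_\nu\lesssim r^{-k/2}r^{1-\nu}=1$. Also $G_r\to0$ in $L^2$ as $r\to0$, so $G_r\to0$ weakly in $H^s$. By Mazur's lemma there are finite convex combinations of the $G_r$ with arbitrarily small norm. Each of them extends $-f_3$ once $h_2$ is small, because the clusters satisfy $|x''|\lesssim h_2$.

*The measures.* Let $\|F\|_\nu\le1$. Write $F=\sum_rF_r$, where $\hat F_1$ is the restriction of $\hat F$ to $|\xi|\le1$ and, for $r<1$, $\hat F_r$ is its restriction to $1/(2r)<|\xi|\le1/r$. The series converges uniformly, and $\|\partial^\alpha F_r\|_{\nu,r}\lesssim r^{-|\alpha|}$.

Put $t=\max\{r,h_i\}$. A cube of $\mathcal Q_r$ meets $\lesssim(t/h_i)^k$ of the balls $B(z,Ct)$, $z\in Z_i$. By the Cauchy–Schwarz inequality and (A3),
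$$\frac1{|Z_i|}\sum_{z\in Z_i}\ \sup_{B(z,Ct)}|\partial^\alpha F_r|\lesssim t^{k/2}\,r^{\nu-|\alpha|},\qquad|\alpha|\le m. \tag{3}$$

Let $\bar\ell_i(G)$ be the average of $\partial_yG$ over $Z_i$. Three estimates follow from (3).

- If $r<h_i$, the bound on the total variation of $\ell_z$ gives $|\ell_i(F_r)|\lesssim u_i(r/h_i)^\nu$.
- If $r\ge h_i$, then $|\bar\ell_i(F_r)|\lesssim r^{\lambda-1}$. Subtracting the Taylor polynomial of degree $m-1$ at each center gives $|\ell_i(F_r)-\bar\ell_i(F_r)|\lesssim u_i(h_i/r)^{m-\lambda}$.
- If $r\ge h_2$, then $|\bar\ell_1(F_r)-\bar\ell_2(F_r)|\lesssim h_2r^{\lambda-2}$. Indeed, $Z_1$ splits into groups of equal size, one within distance $Ch_2$ of each point of $Z_2$.

Since $\nu>0$ and $m>\lambda$, summation over $r$ gives the stated bounds for $\ell_i$ and $\ell_1-\ell_2$.

Finally, $\Pi F$ has bounded coefficients and $\ell_i(\Pi F)=\bar\ell_i(\Pi F)$. Hence $|\ell_i(\Pi F)|\lesssim1$ and $|(\ell_1-\ell_2)(\Pi F)|\lesssim h_2$. These are absorbed by the terms with $r=1$. ∎

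**Proof of Proposition 4**

Transport $f_i$ and $\mu_i$ to the isolated copy, and extend them by zero to $\mathbb S$. The $\mu_i$ are contrasts because $m>w$. It is first shown that the products $\|f_i\|_\nu\|\mu_i\|_\nu^*$ grow by at most a constant factor.

Let $\zeta$ be smooth, equal to one on $[-10,10]^d$ and supported in $[-11,11]^d$. Multiply an extension of $f_i$ by $\zeta$ and dilate it. By (A1), the norm of the data grows by a factor $\lesssim H^{-\nu}$.

For the measures, let $\|F\|_\nu\le1$ and $G=F(z_0+H\,\cdot)$, so that $\int|\xi|^{2s}|\hat G|^2\le H^{2\nu}$. Split $G=G_{\rm lo}+G_{\rm hi}$ at $|\xi|=1$. Since $m>s$, both $\|G_{\rm hi}\|_\nu$ and $\sup|\nabla^mG_{\rm lo}|$ are $\lesssim H^\nu$. If $P$ is the Taylor polynomial of degree $m-1$ of $G_{\rm lo}$ at the origin, it follows that $\|\zeta(G-P)\|_\nu\lesssim H^\nu$. On $T$ one has $\mu_i(G)=\mu_i(\zeta(G-P))$, so the dual norm is multiplied by a factor $\lesssim H^\nu$.

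By Proposition 2 it therefore suffices to make the three products small on $T$. Write $\lambda_i=\nu_i+k/2$.

i) Choose $\beta$ and $0<\epsilon\le\frac12$ such that $(\lambda_1,\lambda_2,\lambda_3)=(\beta-2\epsilon,\ \beta,\ \beta+2\epsilon)$ all lie in $I+k/2$ and exceed one. Then $u_1=t^{2(\lambda-\beta)}$ and $u_2=t^{\lambda-\beta-\epsilon}$. Lemma 3 gives
$$\|f_1\|_{\nu_1}\|\mu_1\|^*_{\nu_1}\lesssim t^{4\epsilon}(t^{-3\epsilon}+1)\lesssim t^\epsilon,\qquad\|f_2\|_{\nu_2}\|\mu_2\|^*_{\nu_2}\lesssim t^\epsilon .$$
Since $\lambda_3>1+\epsilon$, it also gives
$$\|f_3\|_{\nu_3}\|\mu_3\|^*_{\nu_3}\lesssim t^{4\epsilon}+t^\epsilon+\sum_{r<t}r^\epsilon+t\sum_{r\ge t}r^{\epsilon-1}\lesssim t^\epsilon .$$
Hence $1\lesssim\kappa_*(\mathbb S)^{1/2}t^\epsilon$.

ii) Choose $\epsilon>0$ such that $(\lambda_1,\lambda_2,\lambda_3)=(1-3\epsilon,\ 1-\epsilon,\ 1)$ all lie in $I+k/2$. For $0<t<1$ take $h_1=\delta_1=th_2$ and $\delta_2=t^{2\epsilon}h_2$. Then $u_1=(th_2)^{\lambda-1}$ and $u_2=t^{-2\epsilon}h_2^{\lambda-1}$.

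At $\lambda_1$ and $\lambda_2$, Lemma 3 gives $\|\tilde\ell_i\|^*_\nu\lesssim u_i+h_i^{\lambda-1}\lesssim u_i$. So the first product is $\lesssim u_2/u_1=t^\epsilon$, and the second is $\lesssim u_1/u_2=t^\epsilon$.

At $\lambda_3=1$ one has $\|\mu_3\|_{\nu_3}^*\lesssim t^{-2\epsilon}+\log(2/t)$, independently of $h_2$, while $\|f_3\|_{\nu_3}\to0$ as $h_2\to0$. Choose first $t$ and then $h_2$ small. ∎

**Proof of Proposition 5**

For $\tau>0$ put $E_\tau(F)=\|F\|_{\nu_-}^2+\tau\|F\|_{\nu_+}^2$. Given data $f$, let $F_\pm$ be its minimal extensions for $\nu_\pm$, and set
$$A^2:=\|F_-\|_{\nu_-}^2+\tau\|F_+\|^2_{\nu_+}=f^T(\mathbf C_{\nu_-}^{-1}+\tau\mathbf C_{\nu_+}^{-1})f .$$
Every extension has $E_\tau\ge A^2$. It is claimed that some extension has $E_\tau\lesssim MA^2$. For $\tau\ge1$ take $F_+$.

For $\tau<1$ write $\tau=r^{2(\nu_+-\nu_-)}$, and let $P$ be the Fourier projection onto $\langle\xi\rangle\le1/r$. On the range of $P$ one has $\tau\|\cdot\|^2_{\nu_+}\le\|\cdot\|^2_{\nu_-}$. The reverse inequality holds on the range of $1-P$. Put
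$$G=PF_-+(1-P)F_+,\qquad U=P(F_+-F_-),\qquad V=(1-P)(F_--F_+).$$
Then $E_\tau(G)$, $\tau\|U\|_{\nu_+}^2$ and $\|V\|_{\nu_-,r}^2$ are all $\lesssim A^2$.

Since $U=F_+-G$ and $V=F_--G$, both equal $f-G$ on $\mathbb S$. Applying (A3) to $V$ gives
$$\sum_{Q\in\mathcal Q_r}\max_{\mathbb S\cap Q}|U|^2\lesssim r^{2\nu_-}A^2 .$$
Hence $\tau B_r^2\lesssim A^2$. Take $R$ from (1). Then $E_\tau(R)\le2\tau\|R\|^2_{\nu_+,r}\lesssim MA^2$, and $G+R$ extends $f$. This proves the claim.

Let $s_\pm=\nu_\pm+d/2$, and let $\mathbf C^{(\tau)}$ be the covariance matrix of the density $(\langle\xi\rangle^{2s_-}+\tau\langle\xi\rangle^{2s_+})^{-1}$. The claim says that
$$(CM)^{-1}\mathbf B_\tau\preceq\mathbf C^{(\tau)}\preceq\mathbf B_\tau,\qquad\mathbf B_\tau:=(\mathbf C_{\nu_-}^{-1}+\tau\mathbf C_{\nu_+}^{-1})^{-1}.$$
For the matrix $\mathbf W$ of Section 4, $\mathbf W\mathbf B_\tau\mathbf W^T$ is diagonal. If $\nu=(1-\theta)\nu_-+\theta\nu_+$ with $0<\theta<1$, integration of the spectral densities gives
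$$\mathbf C_\nu=\frac{\sin\pi\theta}{\pi}\int_0^\infty\tau^{\theta-1}\,\mathbf C^{(\tau)}\,d\tau .$$
Thus $\mathbf W\mathbf C_\nu\mathbf W^T$ lies between a positive diagonal matrix and $CM$ times that matrix. ∎

**Proof of Proposition 6**

Condition (1) is verified, with $\nu=\nu_+$.

i) Let $g=\sum_{Q\in\mathcal Q_r}(\max_{\mathbb S\cap Q}|U|)\psi_Q$, where $\psi_Q\ge0$ is a bump of scale $r$ equal to one on $Q$. By (A2) and (A4), $\|g\|_{\nu,r}\lesssim B_r$. Put
$$R=\tfrac12\big(|U+g|-|U-g|\big).$$
Then $|R|\le g$, and $R=U$ wherever $|U|\le g$, in particular on $\mathbb S$. By (A5), $\|R\|_\nu\lesssim B_r$. Also $r^{-s}\|R\|_{L^2}\le r^{-s}\|g\|_{L^2}\lesssim B_r$. Now use (A1).

For ii) and iii) put $h=\min\{h_{\mathbb S},1\}$, and consider first $r\ge h$. If $r\ge\min\{t_0/2,1\}$, take $R=U$. Otherwise let $Y$ be a maximal $r$-separated subset of $\mathbb S$. Its fill distance is at most $2r$, and it has boundedly many points in each cube of $\mathcal Q_r$. By (A6), $r^{-s}\|U\|_{L^2(\Gamma^d)}\lesssim B_r$. Let $R$ be the extension (A7) of $U|_{\Gamma^d}$. Thus (1) holds with $M\lesssim1$ for $r\ge h$.

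From now on let $r<h$.

ii) Put $t=\min\{r,q_{\mathbb S}\}$ and interpolate $U$ by disjoint bumps of radius $t/2$. A cube of $\mathcal Q_r$ contains $\lesssim(r/t)^d$ locations. Hence
$$\|R\|_{\nu,r}^2\lesssim t^{-2\nu}\sum_{x\in\mathbb S}|U(x)|^2\lesssim(r/t)^{2\nu+d}B_r^2,$$
and $r/t\le1+h_{\mathbb S}/q_{\mathbb S}$.

iii) By the case already treated, there is $U'$ with $U'=U$ on $\mathbb S$ and $\|U'\|_{\nu,h}\lesssim B_h\lesssim B_r$. For $Q\in\mathcal Q_h$ put
$$u=\theta_QU',\qquad b_Q=[u]_{C^\nu}+r^{-\nu}\max_{\mathbb S}|u|,$$
where $[u]_{C^\nu}$ is the Hölder seminorm. Since $\nu<1$, the Sobolev embedding gives $[u]_{C^\nu}\lesssim\|u\|_\nu$. By (A2), $\sum_Qb_Q^2\lesssim B_r^2$.

The function $u$ is nonzero at $\lesssim n$ locations. Let $v_1<v_2<\cdots$ be its positive values on $\mathbb S$, put $v_0=0$, and let $A_j=\{x\in\mathbb S:u(x)\ge v_j\}$. On $\mathbb S$,
$$u^+=\sum_j(v_j-v_{j-1})\mathbf 1_{A_j}.$$
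The distance from $A_j$ to $\mathbb S\setminus A_j$ is at least $t_j:=((v_j-v_{j-1})/b_Q)^{1/\nu}$, and $t_j\le r$.

Extend $\mathbf 1_{A_j}$ by mollifying the indicator of the $t_j/2$-neighborhood of $A_j$ at scale $t_j/4$. By (A4), each term of the sum then has an extension with $\|\cdot\|_{\nu,r}\lesssim\sqrt n\,b_Q$. Treat $u^-$ in the same way.

This gives an extension $R_Q$ of $u|_{\mathbb S}$, supported within $Ch$ of $Q$, with $\|R_Q\|_{\nu,r}\lesssim n^{3/2}b_Q$. By (A2), $R=\sum_QR_Q$ satisfies (1) with $M\lesssim n^3$. ∎

**Proof of Theorem 7**

The upper bounds are Proposition 6 i) and iii), the latter with $n=N$.

Any configuration with at most $N$ points has an isolated copy in some set of $N$ locations: shrink it and place the remaining locations outside its cube.

If $\nu_+>(3-d)/2$, apply Proposition 4 i) with $k=d-1$ and $t\asymp N^{-1/(2d-2)}$. This gives $\kappa_N\gtrsim N^{\epsilon/(d-1)}$. If $\nu_+=(3-d)/2$, Proposition 4 ii) with $k=d-1$ shows that $\kappa_N$ is unbounded.

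If $\nu_+\ge1$, apply Proposition 4 with $k=0$. Such a configuration has $3\binom{m-1+d}{d}$ points, whatever its parameters. ∎

**Proof of Theorem 8**

By Chernoff and union bounds, the following hold with probability tending to one: $h_{\mathbb S}\le C(\log N/N)^{1/d}$, every ball of this radius contains $\lesssim\log N$ locations, and $q_{\mathbb S}\ge N^{-3/d}$. The upper bounds follow from Proposition 6 iii) and ii).

For the lower bounds use the parameters of Proposition 4 i). A configuration then has $n\lesssim t^{-2k}$ points. For small $t$, these may be chosen freely in $n$ disjoint boxes, each of volume at least $t^C$. Take
$$k=d-1,\quad t=(\log N)^{-1/(2d)}\ \text{ in case i)},\qquad k=0,\quad t=N^{-c}\ \text{ in case ii)}.$$

Divide $\Gamma^d$ into $\lceil N^{1/d}\rceil^d$ equal cubes. Each has probability $a$ with $2^{-d}/N\le a\le1/N$, and each is a scaled copy of $[-11,11]^d$. Let $A_Q$ be the event that the cube $Q$ contains one location in each scaled box and no others.

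Let $p_1,\dots,p_n$ be the probabilities of the scaled boxes, and let $(N)_n$ be the falling factorial. For large $N$, and for $c$ small in case ii),
$$\mathbb P(A_Q)=(N)_n\,p_1\cdots p_n\,(1-a)^{N-n}\ge t^{C'n}\ge N^{-1/2}.$$
For distinct cubes, $(N)_{2n}\le(N)_n^2$ and $1-2a\le(1-a)^2$ give
$$\mathbb P(A_Q\cap A_{Q'})\le(1-a)^{-2n}\,\mathbb P(A_Q)^2=(1+o(1))\,\mathbb P(A_Q)^2 .$$
The expected number of these events is at least $\sqrt N$. By Chebyshev's inequality one of them occurs with probability tending to one. Then $\kappa_*(\mathbb S)\gtrsim t^{-2\epsilon}$ by Proposition 4 i). ∎

**Proof of Proposition 9**

One has $\mu_2(f_1)=\sum_ne_n^*(f_1)\mu_2(e_n)$. Apply Lemma 1 with $a_i=e_n^*(f_i)$ and $b_i=\mu_i(e_n)$. Then use $|\mu_i(e_n)|\le|\mu_i|^*_{j_i}|e_n|_{j_i}$ and (2). ∎

**Proof of Theorem 10**

Each set is the closure of its interior, so $C^\infty(K)=\mathcal E(K)$. Suppose that there is a basis, with loss function $\sigma$, and put
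$$a=\sigma(0)+1,\qquad b=\sigma(a)+1 .$$
In this proof the constants may depend on the basis and on orders of differentiation, but not on $n$.

Let $\psi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For an integer $j\ge1$ and $0<\epsilon\le1$,
$$\|v^j\psi(v/\epsilon)\|_{C^{j-1}(\mathbb R)}\lesssim\epsilon . \tag{4}$$
Put $\chi_n(x)=\psi(8(x-x_n)/x_n)$. These functions have disjoint supports and satisfy $\|\chi_n\|_{C^j}\lesssim2^{nj}$. Moreover $\chi_n=1$ for $|x-x_n|\le2h_n$.

i) Let $J_1=[x_n,x_n+\epsilon_n]$, $J_2=[x_n+h_n,x_n+h_n+\eta_n]$ and
$$P(x)=(x-x_n)^a(x-x_n-h_n)^b .$$
On $K$ define
$$f_1=P\,\mathbf 1_{J_1},\qquad f_2=P\,\mathbf 1_{J_2},\qquad f_3=-P\chi_n .$$
Their sum is zero. The functions $P\psi((x-x_n)/\epsilon_n)$ and $P\psi((x-x_n-h_n)/\eta_n)$ extend $f_1$ and $f_2$. By (4),
$$|f_1|_{a-1}\lesssim\epsilon_n,\qquad|f_2|_{b-1}\lesssim\eta_n,\qquad|f_3|_j\lesssim2^{nj}.$$

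Let $l=a+b+1$, and let $\Pi$ be Lagrange interpolation at $l$ equally spaced nodes spanning $J_2$. Put
$$\mu_1(f)=-(\Pi f)^{(a)}(x_n),\qquad\mu_2(f)=f^{(a)}(x_n),\qquad\mu_3=-\mu_1-\mu_2 .$$
Then $|\mu_2(f_1)|=a!\,h_n^b$, $|\mu_1|_0^*\lesssim\eta_n^{-l}$ and $|\mu_2|_a^*\le1$.

Let $F$ be a smooth extension of $f$. By Rolle's theorem, $(F-\Pi F)^{(j)}$ has a zero in $J_2$ for each $j<l$. Also $(F-\Pi F)^{(l)}=F^{(l)}$. Integrating $l-a$ times within $[x_n,x_n+2h_n]$ gives $|\mu_3|_l^*\le(2h_n)^{b+1}$.

Proposition 9 with $(j_1,j_2,j_3)=(0,a,l)$ now yields
$$h_n^b\lesssim\epsilon_n\eta_n^{-l}+\eta_n+2^{n\sigma(l)}h_n^{b+1}.$$
Each term on the right is $o(h_n^b)$ as $n\to\infty$, a contradiction.

On the product with $[0,1]^{d-1}$, take the same functions, constant in the other variables, and apply the functionals on the first coordinate axis.

ii) Let $n\to\infty$ along the indices with $b_n=b$. On the support of $\chi_n$ one has $\|g\|_{C^{b-1}}\lesssim h_n$. Above this support the points of $K$ satisfy $|y-g(x)|\le\omega_n:=\exp(-2^{n-1})$. Define
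$$f_1=\chi_n(x)(y-g(x))^a,\qquad f_3=-\chi_n(x)\,y^a,\qquad f_2=-f_1-f_3 .$$
Extend $f_1$ with the cutoff $\psi((y-g(x))/\omega_n)$, and extend $f_2$ and $f_3$ with the cutoff $\psi(y)$. Every term in the expansion of $y^a-(y-g)^a$ contains a factor $g$. Using (4) and $b>a$,
$$|f_1|_{a-1}\lesssim2^{na}\omega_n,\qquad|f_2|_{b-1}\lesssim2^{nb}h_n,\qquad|f_3|_j\lesssim2^{nj}.$$

Let $l=ab+1$. No nonzero polynomial vanishes on the graph of $e^u-1$ over $[-1,1]$. This graph therefore contains a set $A$ on which interpolation by polynomials of degree less than $l$ is uniquely solvable.

Put $z=(x_n,0)$, an interior point of $K$. The nodes $z+\operatorname{diag}(h_n,h_n^b)A$ lie on the graph of $g$, hence in $K$. Let $\Pi$ be interpolation at these nodes, and put
$$\mu_2(f)=\partial_y^af(z),\qquad\mu_1=-\mu_2\circ\Pi,\qquad\mu_3=-\mu_1-\mu_2 .$$
Then $\mu_2(f_1)=a!$, $|\mu_2|_a^*\le1$ and $|\mu_1|_0^*\lesssim h_n^{-ab}$. The functional $\mu_3$ annihilates polynomials of degree less than $l$. Subtracting the Taylor polynomial at $z$ gives $|\mu_3|_l^*\lesssim h_n^{-ab}h_n^l=h_n$.

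Proposition 9 with $(j_1,j_2,j_3)=(0,a,l)$ yields
$$1\lesssim2^{na}\omega_nh_n^{-ab}+2^{nb}h_n+2^{n\sigma(l)}h_n .$$
The right side tends to zero, a contradiction. ∎

**Proof of Theorem 11**

Suppose that a smooth $F$ vanishes on $K$ but that not all of its derivatives do. Then some derivative $G$ of $F$, possibly $F$ itself, vanishes on $K$ and has $\nabla G\ne0$ at a point $(x,g(x))$. By continuity one may take $0<x<1$.

If $\partial_yG=0$ there, the Lipschitz condition gives $0=G(x+t,g(x+t))=t\,\partial_xG+o(t)$, which is impossible. So $\partial_yG\ne0$, and $g$ is smooth near $x$ by the implicit function theorem. This contradicts the hypothesis. Hence $C^\infty(K)=\mathcal E(K)$, and all smooth extensions of a function have the same derivatives on $K$.

Now suppose that $T_nf\to f$ for every $f$, with $T_n$ continuous and of finite rank. By the Banach–Steinhaus theorem there are $\sigma(j)\ge j$ and $C_j$ such that $|T_nf|_j\le C_j|f|_{\sigma(j)}$ for all $n$. Put $a=\sigma(0)+1$ and $r=\sigma(a)$.

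Choose a smooth $\chi$ with maximum one, compactly supported in an open interval on which $g$ is $C^r$. Choose smooth $g_i$ that converge to $g$ in $C^r$ near the support of $\chi$, and let
$$f_i=\chi(x)\,(y-g_i(x))^a\big|_K .$$
This sequence has three properties.

- It is Cauchy for $|\cdot|_r$, as is seen by using a fixed cutoff in $y$.
- $|f_i|_a\ge a!$, because every smooth extension has $\partial_y^aF=a!\,\chi$ on $K$.
- $|f_i|_{a-1}\to0$. To see this, use (4) with the cutoff $\psi((y-g_i(x))/t_i)$, where $t_i\to0$ is a positive bound for $|g-g_i|$ on the support of $\chi$.

For fixed $n$, the last property gives $|T_nf_j|_0\to0$ as $j\to\infty$. Since $|\cdot|_0$ is a norm and $T_n$ has finite rank, also $|T_nf_j|_a\to0$. Therefore
$$|T_nf_i|_a=\lim_{j\to\infty}|T_n(f_i-f_j)|_a\le C_a\limsup_{j\to\infty}|f_i-f_j|_r .$$
Letting $n\to\infty$ gives $a!\le C_a\limsup_j|f_i-f_j|_r$. The right side tends to zero as $i\to\infty$, a contradiction. ∎

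## References

[1] R. Arcangéli, M. C. López de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 2007.

[2] S. Avesani, R. Kempf, M. Multerer and H. Wendland. Samplet compression for conditionally positive definite kernels and universal Kriging. arXiv:2608.24283.

[3] C. Bessaga. A nuclear Fréchet space without basis I. Variation on a theme of Djakov and Mitiagin. *Bull. Acad. Polon. Sci.* 24, 1976.

[4] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 1991.

[5] J. E. Castrillón-Candás. Spatial best linear unbiased prediction: A computational mathematics approach for high dimensional massive datasets. arXiv:1701.00285.

[6] J. E. Castrillón-Candás, M. G. Genton and R. Yokota. Multi-level restricted maximum likelihood covariance estimation and kriging for large non-gridded spatial datasets. arXiv:1504.00302.

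[7] S. N. Chandler-Wilde, D. P. Hewett and A. Moiola. Interpolation of Hilbert and Sobolev spaces: quantitative estimates and counterexamples. *Mathematika* 61, 2015.

[8] W. Dahmen and A. Kunoth. Multilevel preconditioning. *Numer. Math.* 63, 1992.

[9] P. Domański and D. Vogt. The space of real-analytic functions has no basis. *Studia Math.* 142, 2000.

[10] E. Dubinsky. Nuclear Fréchet spaces without the bounded approximation property. *Studia Math.* 71, 1981.

[11] A. Dynin and B. Mityagin. Criterion for nuclearity in terms of approximative dimension. *Bull. Acad. Polon. Sci.* 8, 1960.

[12] C. Fefferman, A. Israel and G. K. Luli. Fitting a Sobolev function to data. arXiv:1411.1786.

[13] C. J. Geoga and M. O'Neil. Linear-cost polyharmonic spline interpolation of arbitrary degree. arXiv:2608.11462.

[14] A. Goncharov. Bases in the spaces of $C^\infty$-functions on Cantor-type sets. *Constr. Approx.* 23, 2006.

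[15] A. Goncharov and Z. Ural. Bases in some spaces of Whitney functions. *Ann. Funct. Anal.* 9, 2018.

[16] H. Harbrecht and M. Multerer. Samplets: Construction and scattered data compression. *J. Comput. Phys.* 471, 2022.

[17] H. Harbrecht and L. A. Rosi. Optimal compression of kernel matrices by interpolets with application to high-dimensional approximation. arXiv:2608.22560.

[18] S. Janson. Interpolation of subcouples and quotient couples. *Ark. Mat.* 31, 1993.

[19] R. Meise and D. Vogt. *Introduction to Functional Analysis.* Oxford University Press, 1997.

[20] B. S. Mityagin. Approximate dimension and bases in nuclear spaces. *Russian Math. Surveys* 16, 1961.

[21] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33, 1992.

[22] F. Schäfer, T. J. Sullivan and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205.

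[23] J. Tausch and J. White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM J. Sci. Comput.* 24, 2003.

[24] H. Triebel. *Theory of Function Spaces II.* Birkhäuser, 1992.

[25] D. Vogt. A nuclear Fréchet space of $C^\infty$-functions which has no basis. *Note Mat.* 25, 2005/06.

[26] D. Vogt. A nuclear Fréchet space consisting of $C^\infty$-functions and failing the bounded approximation property. *Proc. Amer. Math. Soc.* 138, 2010.

[27] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.

[28] N. M. Zobin and B. S. Mityagin. Examples of nuclear linear metric spaces without a basis. *Funct. Anal. Appl.* 8, 1974.
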